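# Non-nested priors and minimax prediction for Wishart distributions under block-diagonal equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right invariant prior distribution for a partition of $r$ normal variables into blocks gives a prediction that does not depend on the coordinates used within each block. This prediction is minimax only when every block is a single variable. We ask whether the loss is unavoidable, and determine the minimax Kullback–Leibler risk among all predictive distributions that are equivariant under block-diagonal matrices. This risk depends only on the size $p$ of the largest block. It equals the unrestricted minimax risk if and only if $2p\le r+1$, although the group is not amenable. The formula is exact for every partition once the sample size exceeds a constant depending on the rank. It holds at every sample size for a class of partitions that includes one block accompanied by single variables. We also show that replacing the nested principal minors in the right invariant predictive distribution by non-nested minors of the same orders always lowers the risk.

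**Keywords:** Canonical correlation, Hunt–Stein theorem, Minimaxity, Right invariant prior, Wishart distribution

## 1. Introduction

Variables in multivariate analysis often come in blocks whose internal coordinates are arbitrary. Examples are a set of contrasts and the two groups in a canonical correlation analysis. A prediction should then be equivariant under a separate linear transformation of each block.

Oda and Komaki [13] studied the enriched standard conjugate prior distributions for a partition of the variables into ordered blocks. They showed that the right invariant prior distribution of the block-triangular group is the best relatively invariant one. Its predictive distribution has the required equivariance, but it is minimax only for the partition into single variables. We ask how much of this excess risk is forced by equivariance within the blocks.

The standard theory does not decide this. The Hunt–Stein theorem requires an amenable group (see [5]), and the block-diagonal group is not amenable when some block has two or more variables. It is also not transitive on the parameter space, so the theory of best equivariant procedures does not apply.

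We show that equivariance costs nothing unless one block contains more than $(r+1)/2$ of the $r$ variables. If the largest block has size $p>(r+1)/2$, the cost is that of a single block of size $2p-r$ (see Theorem 2). The lower bound holds at every sample size. The matching upper bound holds at every sample size for the partitions that we call complete, and beyond a fixed sample size for all the others. We do not settle the remaining small samples.

Earlier improvements of triangular procedures have mainly concerned the orthogonal group, which is compact. Minimax estimators were obtained by averaging over rotations (see [14]) and by ordering the sample eigenvectors (see [6]). For real Wishart prediction in rank two, Komaki [9] found an orthogonally invariant prior distribution that dominates the right invariant one. A change of basis gives other right invariant prior distributions, all with the same risk (see [4]). For independent gamma variables, Li and Komaki [11] obtained finite-sample improvements from a discrete superharmonicity of the marginal density. Theorem 1 uses an inequality of that type for the Wishart family.

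Section 2 fixes the notation. Section 3 removes the nesting from the right invariant prior distribution. Section 4 uses canonical correlations to replace minors whose orders cannot be formed from whole blocks. Section 5 gives the minimax risk, and Section 6 gives examples and a connection with harmonic analysis. Two proofs are deferred to the appendices.

## 2. Equivariant prediction for Wishart distributions

Let $\mathbb F=\mathbb R$ with $d=1$, or $\mathbb F=\mathbb C$ with $d=2$. Let $E_r^+$ be the cone of positive definite $r\times r$ matrices over $\mathbb F$, of dimension $n=r+r(r-1)d/2$. We write $|x|$ for the determinant. For $\mu>(r-1)d/2$ and $\xi\in E_r^+$, the Wishart distribution $W_r(\mu,\xi)$ and the normal distribution $N_r(\xi)$ have the densities
$$
\frac{|x|^{\mu-n/r}|\xi|^{\mu}}{\Gamma_r(\mu)}e^{-\operatorname{tr}\xi x}
\qquad\text{and}\qquad
\pi^{-rd/2}|\xi|^{d/2}e^{-y^*\xi y}.
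$$
A sample of size $M$ corresponds to $\mu=Md/2$.

We observe $X\sim W_r(\mu,\xi)$ and predict an independent $r\times N$ matrix $Y$ whose columns are independent and distributed as $N_r(\xi)$. Here $N\ge1$ is an integer. We put $\nu=Nd/2$ and denote the law of $Y$ by $p^\nu(\cdot\mid\xi)$. The risk of a predictive distribution $\delta$ is
$$
R(\xi,\delta)=E\,\mathrm{KL}\big(p^\nu(\cdot\mid\xi)\,\big\|\,\delta(\cdot\mid X)\big).
$$
We call $\delta$ equivariant under an invertible matrix $g$ if $\delta(gA\mid gxg^*)=\delta(A\mid x)$ for all $x$ and all Borel sets $A$.

For $N\ge r$, this problem is equivalent to predicting $YY^*\sim W_r(\nu,\xi)$, as in [13]. Passing from $Y$ to $YY^*$ does not increase the risk. Passing back by the conditional law of $Y$ given $YY^*$ preserves it. Both operations preserve equivariance.

Let $\mathbf k=(k^{(1)},\dots,k^{(h)})$ be a partition of $r$, and put $r_{(i)}=k^{(1)}+\dots+k^{(i)}$. We call $r_{(1)},\dots,r_{(h-1)}$ its *cut points*. Let $G_{\mathbf k}$ and $L_{\mathbf k}$ be the groups of invertible lower block-triangular and block-diagonal matrices, respectively. The quantity of interest is
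$$
\overline R(L_{\mathbf k})=\inf\Big\{\sup_{\xi}R(\xi,\delta)\ :\ \delta\text{ is }L_{\mathbf k}\text{-equivariant}\Big\}.
$$

The Jeffreys prior distribution gives the predictive density
$$
\delta_J(y\mid x)=\pi^{-r\nu}\frac{\Gamma_r(\mu+\nu)}{\Gamma_r(\mu)}\frac{|x|^{\mu}}{|x+yy^*|^{\mu+\nu}}.
$$
It is equivariant under every $g$ and has a constant risk $R_J$.

The right invariant prior distribution $\pi_{\mathbf k}$ is the image under $g\mapsto gg^*$ of the right Haar measure of the upper block-triangular group (see Section 8 in [13]). Let $x_{(i)}$ be the leading $r_{(i)}\times r_{(i)}$ part of $x$, and define
$$
f_{\mathbf k}(x)=|x|^{c_0}\prod_{i=1}^{h-1}|x_{(i)}|^{-c_i},\qquad
c_0=\frac d2\big(r-k^{(h)}\big),\qquad c_i=\frac d2\big(k^{(i)}+k^{(i+1)}\big). \tag{1}
$$
By Lemma 1 in [13], the integral $\int|\xi|^\mu e^{-\operatorname{tr}\xi x}\pi_{\mathbf k}(d\xi)$ equals $\Gamma_r(\mu)|x|^{-\mu}f_{\mathbf k}(x)$ up to a factor free of $\mu$ and $x$. The predictive density based on $\pi_{\mathbf k}$ is therefore
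$$
\delta_{\mathbf k}(y\mid x)=\delta_J(y\mid x)\frac{f_{\mathbf k}(x+yy^*)}{f_{\mathbf k}(x)}, \tag{2}
$$
and it is $G_{\mathbf k}$-equivariant. Both $\delta_J$ and $\delta_{\mathbf k}$ are products of $N$ one-step densities. After each column $y_l$, the pair $(x,\mu)$ is updated to $(x+y_ly_l^*,\mu+d/2)$.

For a subspace $V\subset\mathbb F^r$, let $x_V$ be the restriction of the form $x$ to $V$, written in an orthonormal basis. With $\psi$ the digamma function, put
$$
\beta_l=\psi\Big(\mu+\nu-\frac{l-1}2d\Big)-\psi\Big(\mu-\frac{l-1}2d\Big),\qquad B_j=\beta_1+\dots+\beta_j .
$$
Restrictions of Wishart matrices are Wishart matrices. Hence, for every $\xi$ and every $V$ of dimension $j$,
$$
E\log\frac{|(X+YY^*)_V|}{|X_V|}=B_j. \tag{3}
$$
It follows that $\delta_{\mathbf k}$ has the constant risk
$$
R_{\mathbf k}=R_J-c_0B_r+\sum_{i=1}^{h-1}c_iB_{r_{(i)}}. \tag{4}
$$
If $l$ lies in the $i$-th block, the coefficient of $\beta_l$ in (4) is $(r-r_{(i)}-r_{(i-1)})d/2$, where $r_{(0)}=0$. Writing $\mathbf 1=(1,\dots,1)$, we obtain
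$$
R_{\mathbf k}-R_{\mathbf 1}=\frac d2\sum_{\substack{l<l'\\ \text{in the same block}}}(\beta_{l'}-\beta_l). \tag{5}
$$
Every summand is positive because $\psi$ is strictly concave. The unrestricted minimax risk is $R_{\mathbf 1}$ (see Section 8 in [13], or Appendix B).

## 3. Predictive distributions based on non-nested minors

Formula (3) depends only on the dimension of $V$. The nesting of the minors in (1) therefore matters only for the normalization of (2). The following proposition shows that nesting makes the total mass as large as possible.

**Proposition 1.** *Let $N=1$. Let $A_1,\dots,A_{h-1}$ be Hermitian matrices with $0\le A_i\le I$ and $\operatorname{tr}A_i=r_{(i)}$. Then*
$$
\int\delta_J(y\mid I)\,(1+y^*y)^{c_0}\prod_{i=1}^{h-1}(1+y^*A_iy)^{-c_i}\,dy\le1. \tag{6}
$$
*Equality holds only if the $A_i$ are orthogonal projections with nested ranges.*

**Proof.** Let $\Pi_i$ be the projection onto the first $r_{(i)}$ coordinates. For $A_i=\Pi_i$, the integral equals one by (2). For $s_1,\dots,s_{h-1}>0$, put $A=\sum s_iA_i$ and $\Pi=\sum s_i\Pi_i$. We have
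$$
\prod_i(1+y^*A_iy)^{-c_i}=\int e^{-y^*Ay}\prod_i\frac{s_i^{c_i-1}e^{-s_i}}{\Gamma(c_i)}\,ds_i .
$$
The other factors in (6) depend only on $t=y^*y$. It thus suffices to compare $\Phi(A)$ with $\Phi(\Pi)$, where $\Phi(A)=E\,e^{-t\theta^*A\theta}$, $t>0$, and $\theta$ is uniform on the unit sphere. The function $\Phi$ is strictly convex and invariant under unitary conjugation.

By Ky Fan's maximum principle, the sum of the $l$ largest eigenvalues of $A$ is at most $\sum_is_i\min(l,r_{(i)})$. This is the corresponding sum for $\Pi$, and the two traces agree. The spectrum of $A$ is therefore majorized by that of $\Pi$, so $A$ is a convex combination of unitary conjugates of $\Pi$ (see [12]). Hence $\Phi(A)\le\Phi(\Pi)$, with equality only if $A$ is conjugate to $\Pi$.

In the latter case, $\operatorname{tr}A^2=\operatorname{tr}\Pi^2$. Since $\operatorname{tr}A_iA_l\le\min(r_{(i)},r_{(l)})=\operatorname{tr}\Pi_i\Pi_l$, equality must hold for all $i$ and $l$. The cases $i=l$ show that the $A_i$ are projections, and the other cases show that their ranges are nested. ∎

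Let $\mathbf V=(V_1,\dots,V_{h-1})$ be arbitrary subspaces with $\dim V_i=r_{(i)}$. We define
$$
f_{\mathbf V}(x)=|x|^{c_0}\prod_{i=1}^{h-1}|x_{V_i}|^{-c_i},\qquad
\delta_{\mathbf V}(y\mid x)=\frac{\delta_J(y\mid x)}{\gamma(x)}\,\frac{f_{\mathbf V}(x+yy^*)}{f_{\mathbf V}(x)}, \tag{7}
$$
where $\gamma(x)$ is the normalizing constant.

**Theorem 1.** *Let $\mu>(r-1)d/2$ and $N\ge1$. The predictive distribution $\delta_{\mathbf V}$ is equivariant under every $g$ such that $g^*V_i=V_i$ for all $i$. If the subspaces are not nested, then*
$$
R(\xi,\delta_{\mathbf V})<R_{\mathbf k}\qquad\text{for every }\xi .
$$

**Proof.** First let $N=1$, and substitute $u=x^{-1/2}y$. Then
$$
|(x+yy^*)_{V_i}|/|x_{V_i}|=1+u^*A_iu,
$$
where $A_i$ is the orthogonal projection onto $x^{1/2}V_i$. Proposition 1 gives $\gamma(x)\le1$ for all $x$, with strict inequality if the subspaces are not nested. For general $N$, the same conclusion follows by integrating one column at a time, beginning with the last.

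By (3) and (4), we have $R(\xi,\delta_{\mathbf V})=R_{\mathbf k}+E\log\gamma(X)$. Finally, if $g^*V_i=V_i$ for all $i$, then $f_{\mathbf V}(gxg^*)/f_{\mathbf V}(x)$ does not depend on $x$. This proves the equivariance. ∎

For $N\ge r-1$, the distribution $\delta_{\mathbf V}$ is a Bayesian predictive distribution. To see this, give $\xi_0\in E_r^+$ the measure $|\xi_0|^{\mu+\nu-c_0-n/r}d\xi_0$, noting that $\mu+\nu-c_0>(r-1)d/2$. For each $i$, give $k^{(i)}+k^{(i+1)}$ vectors $u_{il}\in V_i$ the Lebesgue measure. Let $\Omega$ be the image of the product measure under
$$
\xi=\xi_0+\sum_{i,l}u_{il}u_{il}^* .
$$
The Laplace transform of $\Omega$ at $z$ is proportional to $|z|^{-\mu-\nu}f_{\mathbf V}(z)$. Thus the prior distribution $|\xi|^{-\mu-\nu}\Omega(d\xi)$ yields (7), and its posterior is proper because $\gamma(x)<\infty$. This prior distribution may depend on the total sample size. For the leading coordinate subspaces, it is proportional to $\pi_{\mathbf k}$.

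## 4. Substitutes for minors based on canonical correlations

Theorem 1 gives an $L_{\mathbf k}$-equivariant prediction whenever each subspace is spanned by whole blocks. Some dimensions cannot be obtained in this way, such as $1$ and $3$ for $\mathbf k=(2,2)$. This section supplies the missing dimensions from two blocks.

Consider two blocks of sizes $p\ge k\ge2$, put $s=p+k$, and let
$$
0<j<k\qquad\text{or}\qquad p<j<s. \tag{8}
$$
For $x\in E_s^+$, define
$$
\sigma=\operatorname{diag}(I_p,-I_k),\qquad S(x)=\sigma x^{-1}\sigma x .
$$
The matrix $S(x)$ has positive eigenvalues $\lambda_1,\dots,\lambda_s$ and eigenvectors $e_1,\dots,e_s$ that are orthonormal for the form $x$. The eigenvalues are $\{(1+\varrho_a)/(1-\varrho_a)\}^{\pm1}$, where $\varrho_1,\dots,\varrho_k$ are the canonical correlations, together with $p-k$ ones.

Fix $m=3s^22^s$. For subsets $J\subset\{1,\dots,s\}$ of size $j$, put
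$$
\lambda_J=\prod_{a\in J}\lambda_a,\qquad P_J=\frac{\lambda_J^m}{\sum_{\#K=j}\lambda_K^m},\qquad v_a=\sum_{J\ni a}P_J. \tag{9}
$$
Then $0\le v_a\le1$ and $\sum_a v_a=j$. For $y\in\mathbb F^s$, we define
$$
w_j(x,y)=1+\sum_{a=1}^sv_a|e_a^*y|^2
=\frac{\operatorname{tr}\bigwedge^j\big(S(x)^m(I+x^{-1}yy^*)\big)}{\operatorname{tr}\bigwedge^jS(x)^m}. \tag{10}
$$
Here $\operatorname{tr}\bigwedge^j$ is the sum of the principal minors of order $j$, and the second equality follows by computing in the basis $(e_a)$. The last expression shows that $w_j$ is smooth and invariant under $(x,y)\mapsto(gxg^*,gy)$ for $g\in L_{(p,k)}$.

The function $w_j$ is an average of the ratios in (3) over subspaces selected by the data. Using sample eigenvectors in place of fixed coordinates follows the estimators of Stein and of Dey and Srinivasan (see [6]). The smooth weights (9) make the following comparison uniform in $\xi$.

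**Proposition 2.** *There is a constant $\mu_1$, depending only on $s$ and $d$, with the following property. If $j$ satisfies (8), $\mu\ge\mu_1$, and $N=1$, then*
$$
E\log w_j(X,Y)<B_j\qquad\text{for every }\xi\in E_s^+ .
$$

**Proof.** See Appendix A. ∎

## 5. Exact minimax risks under block-diagonal matrices

We assume $1<h<r$, since the two extreme partitions are covered by the classical theory. Let $p=\max_ik^{(i)}$ and $q=r-p$, and define the partition
$$
\mathbf k^\circ=\begin{cases}(\underbrace{1,\dots,1}_{q},\,p-q,\,\underbrace{1,\dots,1}_{q})&\text{if }p>q,\\[2mm] \mathbf 1&\text{if }p\le q.\end{cases}
$$
Its cut points are the integers $0<j<r$ with $j\le q$ or $j\ge p$. The positions $q+1,\dots,p$ belong to the largest block in every ordering of the blocks. Thus $\mathbf k^\circ$ is a strict refinement of $\mathbf k$, and $R_{\mathbf k^\circ}<R_{\mathbf k}$ by (5).

**Proposition 3.** *For every $\mu>(r-1)d/2$ and $N\ge1$, we have $\overline R(L_{\mathbf k})\ge R_{\mathbf k^\circ}$.*

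**Proof.** See Appendix B. ∎

We call $\mathbf k$ *complete* if every cut point of $\mathbf k^\circ$ is the size of a union of blocks of $\mathbf k$. This holds if the block sizes, sorted increasingly, satisfy $k^{(i)}\le1+k^{(1)}+\dots+k^{(i-1)}$ for all $i<h$. Examples are $(1,\dots,1,p)$, $(1,2,\dots,2)$, and $(1,2,4,8)$.

**Theorem 2.** *There is a constant $\mu_0$, depending only on $r$ and $d$, with the following property. Let $\mu>(r-1)d/2$ and $N\ge1$, and suppose that $\mathbf k$ is complete or that $\mu\ge\mu_0$. Then*
$$
\overline R(L_{\mathbf k})=R_{\mathbf k^\circ}=R_{\mathbf 1}+\frac d2\sum_{l=q+1}^{p}(2l-r-1)\,\beta_l, \tag{11}
$$
*where an empty sum is zero. The infimum is attained by a predictive distribution whose risk is strictly less than $R_{\mathbf k^\circ}$ at every $\xi$. In particular, an $L_{\mathbf k}$-equivariant minimax predictive distribution exists if and only if*
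$$
2p\le r+1 .
$$

**Proof.** The second equality in (11) is (5), and $\mathbf k^\circ=\mathbf 1$ exactly when $2p\le r+1$. By Proposition 3, it remains to construct an $L_{\mathbf k}$-equivariant $\delta$ with $R(\xi,\delta)<R_{\mathbf k^\circ}$ for all $\xi$.

Suppose that $\mathbf k$ is complete. For each cut point of $\mathbf k^\circ$, choose a union of blocks of that size. These unions cannot be nested. If they were, each block would lie in a set whose size is a part of $\mathbf k^\circ$, whereas every such part is smaller than $p$. Theorem 1, applied to $\mathbf k^\circ$ and the corresponding coordinate subspaces, gives the required $\delta$.

Suppose now that $\mathbf k$ is not complete, and let $N=1$. For each cut point $j$ of $\mathbf k^\circ$, we construct an $L_{\mathbf k}$-invariant function $\omega_j(x,y)$ such that, with $u=x^{-1/2}y$,
$$
\omega_j=1+u^*A_j(x)u,\qquad 0\le A_j(x)\le I,\qquad\operatorname{tr}A_j(x)=j,\qquad E\log\omega_j(X,Y)\le B_j . \tag{12}
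$$
If a union of blocks has size $j$, let $V$ be its coordinate subspace and take $\omega_j=|(x+yy^*)_V|/|x_V|$.

Otherwise, set aside one largest block and enumerate the others, with partial sums of sizes $0=q_0<q_1<\dots<q_{h-1}=q$. Since $j\le q$ or $j\ge p$, there is an $l$ such that
$$
q_{l-1}<j<q_l\qquad\text{or}\qquad p+q_{l-1}<j<p+q_l .
$$
Let $F$ be the union of the first $l-1$ enumerated blocks, and let $T$ be the union of the largest block and the $l$-th block. Then $j-q_{l-1}$ satisfies (8) for the two blocks in $T$. Put
$$
\ell=1+y_F^*x_{FF}^{-1}y_F,\qquad
\tilde x=x_{TT}-x_{TF}x_{FF}^{-1}x_{FT},\qquad
\tilde y=\ell^{-1/2}\big(y_T-x_{TF}x_{FF}^{-1}y_F\big),
$$
and define
$$
\omega_j(x,y)=\ell\cdot w_{j-q_{l-1}}(\tilde x,\tilde y).
$$
This function is $L_{\mathbf k}$-invariant. Extend each eigenvector $e_a$ of $S(\tilde x)$ to $F\cup T$ by giving it the $F$-component $-x_{FF}^{-1}x_{FT}e_a$. For the form $x$, the extended vectors are orthonormal and orthogonal to the coordinate subspace of $F$. Hence $\omega_j$ has the form in (12), and the eigenvalues of $A_j$ are $q_{l-1}$ ones, the numbers $v_a$, and zeros.

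Let $N_s(\tilde\xi)$ be the law of the residual of $Y_T$ in its population regression on $Y_F$. By the block decomposition of the Wishart distribution (see [7]), $\tilde X\sim W_s(\mu-q_{l-1}d/2,\tilde\xi)$ is independent of $(X_{FF},X_{TF},Y)$. Moreover, $\tilde Y\sim N_s(\tilde\xi)$ conditionally on $(X_{FF},Y_F)$. Proposition 2 therefore gives
$$
E\log\omega_j(X,Y)<B_{q_{l-1}}+\big(\beta_{q_{l-1}+1}+\dots+\beta_j\big)=B_j
$$
for all $\mu\ge\mu_0$, with $\mu_0$ depending only on $r$ and $d$.

Let $j_1<j_2<\cdots$ be the cut points of $\mathbf k^\circ$, and let $c_0,c_1,\dots$ be the exponents (1) for $\mathbf k^\circ$. By (12) and Proposition 1, the function
$$
\delta_J(y\mid x)\,(1+y^*x^{-1}y)^{c_0}\prod_i\omega_{j_i}(x,y)^{-c_i}
$$
has integral at most one. Its normalization $\delta$ is $L_{\mathbf k}$-equivariant, and
$$
R(\xi,\delta)\le R_J-c_0B_r+\sum_ic_iE\log\omega_{j_i}(X,Y)<R_{\mathbf k^\circ}.
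$$
The last inequality is strict because Proposition 2 is used at least once.

For general $N$, apply this one-step distribution to the columns successively, updating $(x,\mu)$ after each column. The risk is the sum of the one-step risks, and the same is true for $\delta_{\mathbf k^\circ}$. The strict inequality follows with the same $\mu_0$. ∎

Proposition 3 shows that the condition $2p\le r+1$ is necessary at every sample size. We have not computed $\mu_0$, and we do not know whether it can be removed for incomplete partitions. The first undecided case is $\mathbf k=(2,2)$ with small $\mu$.

## 6. Examples and tempered homogeneous spaces

For fixed $N$, the excess risk of the right invariant prior distribution is
$$
R_{\mathbf k}-R_{\mathbf 1}=\frac{d^2\nu}{24\mu^2}\sum_{i=1}^h\big((k^{(i)})^3-k^{(i)}\big)+O(\mu^{-3})
$$
by (5). By Theorem 2, the part forced by equivariance is
$$
\overline R(L_{\mathbf k})-R_{\mathbf 1}=\frac{d^2\nu}{24\mu^2}\,(k_*^3-k_*)+O(\mu^{-3}),\qquad k_*=\max(2p-r,0).
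$$
For two blocks, equivariance is thus free exactly when their sizes differ by at most one, provided that $\mu\ge\mu_0$.

Consider $\mathbf k=(1,r-1)$ with $r\ge3$, which describes one response and a block of regressors. Let $\varrho(z)$ be the multiple correlation between the response and the regressors computed from $z$. Take $V_1$ and $V_2$ to be the two blocks. Then (7), for $\mathbf k^\circ=(1,r-2,1)$, becomes
$$
\delta_{\mathbf V}(y\mid x)\propto\delta_J(y\mid x)\,\big(1-\varrho(x+yy^*)^2\big)^{(r-1)d/2}.
$$
This distribution attains $\overline R(L_{\mathbf k})$ at every sample size. For $r=3$, it is minimax and dominates $\delta_{\mathbf 1}$, while being equivariant under all invertible linear transformations of the two regressors.

The threshold in Theorem 2 also occurs in harmonic analysis. By the criterion of Benoist and Kobayashi [2], the representation $L^2\big(SL_r(\mathbb R)/\prod_iSL_{k^{(i)}}(\mathbb R)\big)$ is tempered if and only if $2p\le r+1$. Temperedness controls the bottom of the spectrum of the Laplace–Beltrami operator, and this operator governs the $\mu^{-2}$ term of the risk (see [8] and Section 5 in [13]). This suggests why the two thresholds agree. It does not give an exact risk comparison, and our proofs do not use it.

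## Appendices

### A. Uniform expansion for two blocks

This appendix proves Proposition 2. Put $Z=X+YY^*$, and write
$$
Z^{-1/2}Y=\sqrt{t/(1+t)}\,\theta,\qquad\theta^*\theta=1 .
$$
The joint density of $Z$ and $u=Z^{-1/2}Y$ factorizes, and its factor in $u$ is $(1-u^*u)^{\mu-(s-1)d/2-1}$. Hence $Z$, $t$, and $\theta$ are independent, and $\theta$ is uniform on the sphere. The variable $t$ has the beta prime distribution with parameters $sd/2$ and $\mu-(s-1)d/2$.

Put $D=I+t\theta\theta^*=Z^{1/2}X^{-1}Z^{1/2}$ and $\tau=Z^{1/2}\sigma Z^{-1/2}$. Conjugating the matrices in (10) by $Z^{1/2}$ gives
$$
w_j(X,Y)=w:=\frac{\operatorname{tr}\bigwedge^j(S_t^mD)}{\operatorname{tr}\bigwedge^jS_t^m},\qquad S_t=\tau D\tau^*D^{-1}. \tag{13}
$$

Define $a'=a$ for $k<a\le p$, and $a'=s+1-a$ otherwise. The matrix $\tau$ is an involution with eigenspaces of dimensions $p$ and $k$. Take the normalized sums and differences of the $k$ pairs of principal vectors of these eigenspaces. Complete them by an orthonormal basis of the remaining part of the larger eigenspace. This gives an orthonormal basis in which
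$$
\tau e_{a'}=\sqrt{\lambda_a}\,e_a,\qquad\lambda_1\ge\dots\ge\lambda_s,\qquad\lambda_{a'}=1/\lambda_a .
$$
From now on, we use coordinates in this basis. The $\lambda_a$ are now the eigenvalues of $S(Z)$, and $P_J$ and $v_a$ are defined from them by (9).

Put
$$
J_0=\{1,\dots,j\},\qquad\eta=\frac{\lambda_{j+1}}{\lambda_j},\qquad\varpi=\sum_{a\le j}|\theta_a|^2,\qquad w^0=\Big(1-\frac t{1+t}\varpi\Big)^{-1}.
$$
For a fixed subspace $V$ of dimension $j$, the ratio $|Z_V|/|X_V|$ has the same distribution as $w^0$. Thus $E\log w^0=B_j$. For fixed $Z$, we study
$$
\Delta(t)=E_\theta\log w^0-E_\theta\log w .
$$

We use one symmetry to treat the second range in (8). If $p<j<s$, the map
$$
J\mapsto(J^c)' \tag{14}
$$
sends subsets of size $j$ to subsets of size $s-j<k$, and sends $J_0$ to $\{1,\dots,s-j\}$. It preserves $\lambda_J$ and the symmetric difference $J\triangle J'$. The value of $\eta$ is the same for $j$ and $s-j$.

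**Lemma 1.** *We have $\Delta(0)=\Delta'(0)=0$ and $\Delta''(0)/2\ge\kappa\eta$, where $\kappa=1/\{s(s+2/d)\}$.*

**Proof.** Let $\chi_a$ be the indicator of $a\in J$, where $J$ is random with probabilities $P_J$. Then
$$
v_a=E\chi_a,\qquad\lambda_b\,\frac{\partial v_a}{\partial\lambda_b}=m\operatorname{Cov}(\chi_a,\chi_b).
$$
The difference $v_a-v_b$ is $\lambda_a^m-\lambda_b^m$ times a positive smooth function. Hence $u_{ab}=(v_a-v_b)/(\lambda_a-\lambda_b)$ extends continuously to $\lambda_a=\lambda_b$ and is positive.

Minors are affine functions of a rank-one perturbation. We can therefore write $w=1+t\,\theta^*\mathcal F(S_t)\theta$, where $\mathcal F$ is a rational matrix function that commutes with conjugation and satisfies $\mathcal F(\operatorname{diag}(\lambda_a))=\operatorname{diag}(v_a)$. Denote derivatives at $t=0$ by dots. We have $S_0=\operatorname{diag}(\lambda_a)$ and
$$
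\dot S_{ab}=\sqrt{\lambda_a\lambda_b}\,\theta_{a'}\bar\theta_{b'}-\lambda_a\theta_a\bar\theta_b .
$$
It follows that
$$
\dot{\mathcal F}_{ab}=u_{ab}\dot S_{ab}\quad(a\ne b),\qquad
\dot{\mathcal F}_{aa}=m\sum_b\operatorname{Cov}(\chi_a,\chi_b)\big(|\theta_{b'}|^2-|\theta_b|^2\big).
$$
Here the differential of $\mathcal F$ is obtained from conjugation at diagonal matrices with distinct entries, and by continuity at the others. The two expansions are
$$
\log w=t\,\theta^*\mathcal F\theta+t^2\Big(\theta^*\dot{\mathcal F}\theta-\tfrac12(\theta^*\mathcal F\theta)^2\Big)+O(t^3),\qquad
\log w^0=t\varpi+t^2\big(\tfrac12\varpi^2-\varpi\big)+O(t^3),
$$
where $\mathcal F=\mathcal F(S_0)$. Both linear coefficients have mean $j/s$, so $\Delta(0)=\Delta'(0)=0$.

The fourth moments on the sphere are
$$
E\,\bar\theta_a\theta_b\theta_c\bar\theta_e=\kappa\big(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+(2/d-1)\delta_{ae}\delta_{bc}\big).
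$$
They give $E\varpi^2=\kappa(j^2+2j/d)$ and $E(\theta^*\mathcal F\theta)^2=\kappa\big(j^2+(2/d)\sum_a v_a^2\big)$, as well as
$$
-\kappa^{-1}E\,\theta^*\dot{\mathcal F}\theta=\sum_{a<b}u_{ab}\alpha_{ab}+\frac{2m}d\sum_{a\le k}\operatorname{Var}(\chi_a-\chi_{a'}),
$$
where
$$
\alpha_{ab}=\begin{cases}0&\text{if }a=a'\text{ and }b=b',\\ \lambda_a+\lambda_b-2(2/d-1)&\text{if }b=a',\\ \lambda_a+\lambda_b&\text{otherwise.}\end{cases}
$$
Using $E\varpi=\kappa j(s+2/d)$, we obtain
$$
\frac{\Delta''(0)}{2\kappa}=-j(s-j)-\frac1d\sum_av_a(1-v_a)+\sum_{a<b}u_{ab}\alpha_{ab}+\frac{2m}d\sum_{a\le k}\operatorname{Var}(\chi_a-\chi_{a'}). \tag{15}
$$
The map (14) replaces $\chi_a$ by $1-\chi_{a'}$ and leaves (15) unchanged. We may therefore assume $j<k$.

For $a<b$, put $g_{ab}=1-2/\lambda_a$ if $b=a'$, and $g_{ab}=1+2\lambda_b/\lambda_a$ otherwise. In each case, $|g_{ab}|\le3$ and $\alpha_{ab}\ge(\lambda_a-\lambda_b)g_{ab}$. Hence $u_{ab}\alpha_{ab}\ge(v_a-v_b)g_{ab}$.

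Let $\zeta=1-P_{J_0}$. Each $v_a$ is within $\zeta$ of the indicator of $a\le j$. The first three terms of (15) therefore sum to at least
$$
\sum_{a\le j<b}(g_{ab}-1)-3s^2\zeta .
$$
The integer vector $(\chi_a-\chi_{a'})_{a\le j}$ equals $(1,\dots,1)$ exactly when $J=J_0$. By comparing two independent copies of $J$, we get
$$
\sum_{a\le k}\operatorname{Var}(\chi_a-\chi_{a'})\ge P_{J_0}\zeta\ge2^{-s}\zeta,
$$
because $P_{J_0}$ is the largest of the $P_J$. By the choice of $m$, the last term of (15) is at least $3s^2\zeta$.

It remains to bound the sum of $g_{ab}-1$. Fix $a\le j$. The only negative term is that with $b=a'$. Since $j+1\le k$, the indices $j+1$, $(j+1)'$, and $a'$ are distinct and exceed $j$. Their contribution is
$$
\frac2{\lambda_a}\Big(\lambda_{j+1}+\frac1{\lambda_{j+1}}-1\Big)\ge\frac{\lambda_{j+1}}{\lambda_a}.
$$
Summing over $a\le j$ shows that (15) is at least $\eta$. ∎

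The gain in Lemma 1 tends to zero with $\eta$. The following lemma shows that the remainder does so at the same rate.

**Lemma 2.** *There is a constant $C$, depending only on $s$ and $d$, such that $|\Delta'''(t)|\le C\eta(1+t)^C$ for all $t\ge0$.*

**Proof.** Let $(e_J)$ be the induced orthonormal basis of $\bigwedge^j\mathbb F^s$. The matrix $\bigwedge^j\tau$ is a real multiple of
$$
\Lambda=\sum_J\varepsilon_Je_Je_{J'}^*,\qquad\varepsilon_{J_0}=1,\qquad\varepsilon_J^2=\lambda_J/\lambda_{J_0}\le\eta\quad(J\ne J_0).
$$
Also, $\hat D=\bigwedge^jD=I+t\hat P$ for an orthogonal projection $\hat P$ depending on $\theta$. Formula (13) becomes
$$
w=\frac{\operatorname{tr}(\hat S^m\hat D)}{\operatorname{tr}\hat S^m},\qquad\hat S=\Lambda\hat D\Lambda^*\hat D^{-1}. \tag{16}
$$
We regard $\varepsilon=(\varepsilon_J)_{J\ne J_0}$ as free variables in $[-1,1]$ and put $\Psi(\varepsilon,t)=E_\theta\log w$. At $\varepsilon=0$, we have $w=1/(e_{J_0}^*\hat D^{-1}e_{J_0})=w^0$. Hence $\Delta(t)=\Psi(0,t)-\Psi(\varepsilon,t)$.

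The matrix $K=\hat D^{-1/2}\hat S\hat D^{1/2}$ is positive semidefinite with norm at least $(1+t)^{-1}$. The two traces in (16) therefore satisfy
$$
\operatorname{tr}(K^m\hat D)\ge\operatorname{tr}K^m\ge(1+t)^{-m}.
$$
Both are polynomials in $\varepsilon$, $t$, and $(1+t)^{-1}$, with coefficients bounded in $\theta$. Consequently, all partial derivatives of $\Psi$ of order at most five are bounded by $C(1+t)^C$.

Changing the sign of $\theta_a$ preserves the law of $\theta$. In (16), it has the same effect as changing the sign of every coefficient of $\Lambda$ with $a\in J\triangle J'$. Moreover, (16) is unchanged by $\Lambda\mapsto-\Lambda$. It follows that $\partial\Psi/\partial\varepsilon_J$ vanishes at $\varepsilon=0$, for all $t$, unless
$$
J\triangle J'=J_0\triangle J_0' . \tag{17}
$$
If $j<k$, a set $J\ne J_0$ satisfying (17) is obtained from $J_0$ by replacing some elements $a$ by $a'$. Then $|\varepsilon_J|\le1/\lambda_j\le\eta$, because $\lambda_{j+1}\ge1$. By (14), the bound $|\varepsilon_J|\le\eta$ also holds under (17) when $j>p$.

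Now apply Taylor's formula in $\varepsilon$ to $\partial_t^3\Psi$. Every surviving linear term has $|\varepsilon_J|\le\eta$, and every term of the quadratic remainder contains a product of two coefficients, which is at most $\eta$ in absolute value. This proves the lemma. ∎

**Proof of Proposition 2.** Lemmas 1 and 2 give $\Delta(t)\ge\eta\{\kappa t^2-Ct^3(1+t)^C\}$. The variable $\eta\in(0,1]$ is a function of $Z$ and is therefore independent of $t$. Thus
$$
B_j-E\log w_j(X,Y)\ \ge\ E\eta\cdot\Big(\kappa\,Et^2-C\,E\big[t^3(1+t)^C\big]\Big).
$$
For each fixed positive integer $l$, the beta prime moment $Et^l$ has exact order $\mu^{-l}$ as $\mu\to\infty$. The expression in parentheses does not depend on $\xi$ and is positive for all sufficiently large $\mu$. ∎

### B. Limits of block-diagonal groups

This appendix proves Proposition 3. We combine the fixed-point proof of the Hunt–Stein theorem (see [10]) with a limit of conjugate subgroups. Such limits are also used in the study of tempered spaces (see [3]).

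Let $\overline{\mathcal Y}$ be the one-point compactification of $\mathbb F^{r\times N}$. Let $\mathcal D$ be the set of Markov kernels from $E_r^+$ to $\overline{\mathcal Y}$, identified when they agree almost everywhere. We give $\mathcal D$ the weak* topology from the separable space $L^1(|x|^{-n/r}dx;C(\overline{\mathcal Y}))$. Then $\mathcal D$ is compact, convex, and metrizable. The general linear group acts on this $L^1$ space strongly continuously and by isometries. Its action on $\mathcal D$ is therefore affine and jointly continuous.

The risk $R(\xi,\delta)$ is the Kullback–Leibler divergence between two joint laws on $E_r^+\times\overline{\mathcal Y}$. The first does not depend on $\delta$, and the second depends on $\delta$ affinely and weakly continuously. The risk is thus convex and lower semicontinuous in $\delta$. Hence, for finite $c$, the set
$$
\mathcal D_c=\{\delta\in\mathcal D: R(\xi,\delta)\le c\text{ for all }\xi\}
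$$
is compact, convex, and invariant under the general linear group.

**Lemma 3.** *If $\mathcal D_c$ contains a point fixed by $L_{\mathbf k}$, then it contains a point fixed by $G_{\mathbf k^\circ}$.*

**Proof.** A solvable group acting by continuous affine maps on a nonempty compact convex set has a fixed point. This follows from the Markov–Kakutani theorem applied along the derived series. It settles the case $p\le q$, in which $G_{\mathbf k^\circ}$ is solvable.

Let $p>q$, and write matrices in blocks of sizes $(q,p-q,q)$. Consider
$$
T=\begin{bmatrix}0&0&0\\ *&*&0\\ *&*&0\end{bmatrix},\qquad
U=\begin{bmatrix}0&0&I_q\\0&0&0\\0&0&0\end{bmatrix}.
$$
For $\epsilon\ge0$, let $H_\epsilon$ be the set of invertible matrices $I+T(I+\epsilon U)$, with $T$ of the displayed form. Each such matrix preserves the $p$-dimensional subspace $\{(0,*,*)\}$ and fixes all vectors $(-\epsilon a,0,a)$ with $a\in\mathbb F^q$. For $\epsilon>0$, these two subspaces are complementary. Hence $H_\epsilon\subset g_\epsilon L_{\mathbf k}g_\epsilon^{-1}$ for some invertible $g_\epsilon$.

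Let $\delta\in\mathcal D_c$ be fixed by $L_{\mathbf k}$. Then $g_\epsilon\delta\in\mathcal D_c$ is fixed by $H_\epsilon$. By compactness and joint continuity, a subsequential limit as $\epsilon\to0$ lies in $\mathcal D_c$ and is fixed by $H_0$.

The group $H_0$ is the kernel of the homomorphism that sends an element of $G_{\mathbf k^\circ}$ to its first and last diagonal $q\times q$ blocks. These blocks are triangular, so $G_{\mathbf k^\circ}/H_0$ is solvable. This quotient acts on the nonempty compact convex set of $H_0$-fixed points of $\mathcal D_c$, and has a fixed point there. ∎

The next lemma is the classical optimality of the right invariant prior distribution. We include a proof because the elements of $\mathcal D$ are defined only almost everywhere.

**Lemma 4.** *If $\delta\in\mathcal D$ is fixed by $G_{\mathbf k^\circ}$, then $R(I,\delta)\ge R_{\mathbf k^\circ}$.*

**Proof.** The group $G_{\mathbf k^\circ}$ acts transitively on $E_r^+$ with compact stabilizers. Thus $g\mapsto gg^*$ carries its left Haar measure to a multiple of $|x|^{-n/r}dx$. The measure-valued map $g\mapsto\delta(g\,\cdot\mid gg^*)$ is invariant almost everywhere under each left translation. By Fubini's theorem, it equals a fixed probability measure $Q$ almost everywhere.

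Let $g$ be random, with density proportional to $|gg^*|^\mu e^{-\operatorname{tr}gg^*}$ with respect to the left Haar measure. Then $gg^*\sim W_r(\mu,I)$. Applying $g^{-1}$ to the future observations gives
$$
R(I,\delta)=E\,\mathrm{KL}\big(p^\nu(\cdot\mid g^*g)\,\big\|\,Q\big).
$$
The map $g\mapsto g^*$ carries the left Haar measure to a right Haar measure of the upper block-triangular group. Hence $g^*g$ follows the posterior distribution of $\pi_{\mathbf k^\circ}$ given $X=I$. The expected divergence is minimized by the posterior mixture $Q=\delta_{\mathbf k^\circ}(\cdot\mid I)$ (see [1]). This is the measure $Q$ associated with $\delta_{\mathbf k^\circ}$, whose risk is $R_{\mathbf k^\circ}$. ∎

**Proof of Proposition 3.** Let $\delta$ be $L_{\mathbf k}$-equivariant with $c=\sup_\xi R(\xi,\delta)<\infty$. By Lemma 3, the set $\mathcal D_c$ contains a point fixed by $G_{\mathbf k^\circ}$. By Lemma 4, $c\ge R_{\mathbf k^\circ}$. ∎

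## References

[1] J. Aitchison, Goodness of prediction fit, *Biometrika* 62 (1975) 547–554.

[2] Y. Benoist, T. Kobayashi, Tempered reductive homogeneous spaces, *J. Eur. Math. Soc.* 17 (2015) 3015–3036.

[3] Y. Benoist, T. Kobayashi, Tempered homogeneous spaces IV, *J. Inst. Math. Jussieu* 22 (2023) 2879–2906.

[4] J. Bolik, T. Hofmann, Optimality of right-invariant priors, arXiv:2412.12054, 2024.

[5] J. V. Bondar, P. Milnes, Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups, *Z. Wahrsch. Verw. Gebiete* 57 (1981) 103–128.

[6] D. K. Dey, C. Srinivasan, Estimation of a covariance matrix under Stein's loss, *Ann. Statist.* 13 (1985) 1581–1591.

[7] M. L. Eaton, *Multivariate Statistics: A Vector Space Approach*, Wiley, 1983.

[8] F. Komaki, Shrinkage priors for Bayesian prediction, *Ann. Statist.* 34 (2006) 808–819.

[9] F. Komaki, Bayesian predictive densities based on superharmonic priors for the 2-dimensional Wishart model, *J. Multivariate Anal.* 100 (2009) 2137–2154.

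[10] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[11] X. Li, F. Komaki, Markov potential priors and admissibility for prediction in Gamma models, arXiv:2611.19374, 2026.

[12] A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[13] H. Oda, F. Komaki, Enriched standard conjugate priors and the right invariant prior for Wishart distributions, arXiv:2101.04919, 2021.

[14] A. Takemura, An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, *Tsukuba J. Math.* 8 (1984) 367–376.
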